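# Dominating Admissible Linear Estimators Under Unknown Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether an estimator that is admissible among linear estimators can be uniformly improved when both the parameter vector and the noise distribution are unknown. The noise samples are independent and identically distributed, with zero mean and a known bound on the fourth moment. We associate with each admissible linear estimator an explicit number, its coupling, and construct one nonlinear correction that serves for all noise distributions. For a normalized model, the correction never increases the total mean-squared error (MSE) by more than an absolute constant. If the coupling and the distance of the noise from the Gaussian family are bounded below, then for all large sample sizes it reduces the MSE by a positive amount per sample, at every value of the parameter. The reduction is a fixed fraction of the MSE when the model matrix is well conditioned, although the proof does not make this fraction explicit. The result covers all nonconstant Wiener filters. It also covers least squares with any fixed design whose leverages are bounded away from one half from below, when the number of parameters is proportional to the sample size. For direct observations the coupling condition is necessary: without it, no uniform gain per sample is possible in Laplace noise.

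**Index Terms**—Admissible estimators, blind denoising, dominating estimators, least squares, non-Gaussian noise, Wiener filter.

## I. INTRODUCTION

Linear methods are the standard tool for estimating a deterministic vector $x$ from observations $y=Hx+w$. One reason is that their mean-squared error (MSE) depends on the noise only through its covariance. When one linear estimator dominates another, it therefore does so for every $x$ and for every noise distribution with that covariance.

Building on the characterizations of Cohen [2] and Rao [3], Eldar [1] showed how to obtain such improvements systematically. Minimizing the worst-case difference in MSE is a convex problem, and its solution is a dominating linear estimator that no other linear estimator dominates. It is natural to ask whether a nonlinear method can continue the improvement, still for every $x$ and still without knowledge of the noise distribution.

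In Gaussian noise there is little room to do so. An admissible linear estimator is a Bayes estimator or a limit of Bayes estimators, and gains such as that of James and Stein [4] are not bounded away from zero uniformly in $x$.

For non-Gaussian noise, several kinds of results are available. Admissibility of least squares characterizes the Gaussian distribution under conditions on the design [5], [6], and related conditions govern the linearity of Bayes estimators [7]. These results are qualitative, and the competing estimator depends on the noise distribution. Adaptive methods dispense with this knowledge when the number of parameters is fixed [8] or the signal is smooth [9], since the noise can then be learned from residuals. When the number of parameters is proportional to the sample size, gains over least squares have been computed for Gaussian random designs [10], [11].

Arbitrary signals are treated in universal discrete denoising, with a known channel [12] or with a minimax criterion over channels [13]. Self-supervised methods [14], [15] select a denoiser using little information about the noise. To our knowledge, none of these approaches guarantees a gain over a given linear estimator at every signal.

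In this paper, we establish such a guarantee for independent and identically distributed (i.i.d.) noise with a known bound on its fourth moment. The difficulty is that the noise distribution cannot in general be learned. When $H=I$ and $x$ is arbitrary, even the noise variance cannot be estimated consistently. Nevertheless, for large sample sizes, a single estimator gains a positive amount per sample at every $x$, provided that the noise is separated from the Gaussian family and the linear estimator couples different observations. For $H=I$, we show that our coupling condition is also necessary.

Our approach is to maximize an estimate of the MSE improvement, in the worst case over a convex set of candidate noise models. Several ingredients are borrowed. The worst-case comparison follows [1], with the worst case now taken over the noise, as in [13] and [15]. The estimate is a Fourier form of Stein's identity [16]–[18].

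The new step is to prove that the value of this problem is large. Every non-Gaussian candidate admits an explicit correction whose estimated gain is positive for all data. A Gaussian candidate admits a correction unless the residuals look Gaussian. Finally, Cramér's theorem [19] prevents the residuals from looking Gaussian when the true noise is not.

Section II states the results. Section III develops the estimate of the MSE improvement. Sections IV and V construct dominating estimators for known and unknown noise distributions, respectively. Examples are given in Section VI, and two proofs are deferred to the appendices.

## II. PROBLEM FORMULATION AND MAIN RESULTS

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_k$ for the standard basis vectors, and $\circ$ for the entrywise product. For complex vectors, $u\cdot v=\sum_j u_jv_j$. The letter $K$ denotes absolute constants, which may change from line to line.

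Consider the real model
$$y=Hx+w,\qquad x\in\mathbb R^m, \tag{1}$$
where $H$ is a known $n\times m$ matrix of rank $m$, and the $w_j$ are i.i.d. with unknown distribution $P$. We assume that the mean is zero and that a bound on the fourth moment is known. After rescaling $y$ and $x$, we may take $\|H\|=1$ and
$$P\in\mathcal N=\{P:\ Ew_1=0,\ Ew_1^4\le 1\}.$$
The variance $\sigma^2\le1$ need not be known. Let $\operatorname{dist}(P)$ be the Lévy distance from $P$ to the set of Gaussian distributions, point masses included. It is positive exactly when $P$ is not Gaussian.

The MSE of an estimator is $\epsilon(\hat x,x)=E\|\hat x-x\|^2$. In white noise, $Gy$ is admissible among linear estimators on the entire space if and only if
$$S=HG\ \text{ is symmetric and }\ 0\preceq S\preceq I, \tag{2}$$
and every other linear estimator is dominated by one of this form; see [1, Theorems 1 and 10], [2], [3]. We therefore assume (2) throughout, and set
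$$L=I-S,\qquad \ell_k=L_{kk},\qquad r=Ly.$$
Thus $r$ is the vector of residuals. Since $L^2\preceq L$, we have $\sum_jL_{jk}^2\le\ell_k\le1$.

We define the *coupling* of the estimator by
$$\mathcal C(S)=\frac1n\sum_{j,k}L_{jk}^2\,(\ell_k-|L_{jk}|)^2 . \tag{3}$$
Only off-diagonal entries contribute, and $\mathcal C(S)\le \operatorname{Tr}(L)/n\le1$.

We address three questions.

1) Can $Gy$ be improved at every $x$ without knowing $P$?
2) Is there a closed-form improvement when $P$ is known?
3) Which linear estimators resist improvement?

The first question is answered by our main result.

**Theorem 1:** There is an absolute constant $K$, and for all $\eta,\delta>0$ there is a constant $c=c(\eta,\delta)>0$, such that the following holds. For every model (1) and every $G$ satisfying (2), there is an estimator $\hat x$, depending only on $H$ and $G$, with these properties.

1) For all $P\in\mathcal N$ and all $x\in\mathbb R^m$,
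$$\epsilon(\hat x,x)\le\epsilon(Gy,x)+K.$$

2) If $\mathcal C(S)\ge\eta$, then for all $P\in\mathcal N$ with $\operatorname{dist}(P)\ge\delta$ and all $x\in\mathbb R^m$,
$$\epsilon(\hat x,x)\le\epsilon(Gy,x)-c\,(n+\|LHx\|^2)+K. \tag{4}$$

Since
$$\lambda_{\min}(H^TH)\,\epsilon(Gy,x)\le E\|Sy-Hx\|^2\le n+\|LHx\|^2,$$
we obtain domination by a fixed factor.

**Corollary 1:** Under the conditions of part 2), if $n\ge 2K/c$, then
$$\epsilon(\hat x,x)\le\Big(1-\frac c2\lambda_{\min}(H^TH)\Big)\,\epsilon(Gy,x)\quad\text{for all }x\in\mathbb R^m. \tag{5}$$

Replacing $H$ by $H(H^TH)^{-1/2}$ and $G$ by $(H^TH)^{1/2}G$ leaves $S$ unchanged. Hence the prediction error $E\|H(\hat x-x)\|^2$ can be reduced by the factor $1-c/2$, whatever the conditioning of $H$.

Some loss in part 1) is unavoidable. If $S\prec I$ and the noise is Gaussian with $\sigma>0$, then $Gy$ is the unique Bayes estimator for a Gaussian prior. Any essentially different estimator is then worse at some $x$.

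For the second question, let $\varphi$ be the characteristic function of $P$, and put $\tau_P=-(\log\varphi)''$ on $[-1,1]$. For a function $\tau$ on $[-1,1]$ and $|t|\le1$, define
$$\Xi(t,\tau)=\frac1n\sum_{j,k}L_{jk}^2\,|\tau(tL_{jk})-\tau(t\ell_k)|^2. \tag{6}$$

**Theorem 2:** Assume (1) and (2), and let $P\in\mathcal N$ be known. For every $n$ and every $|t|\le1$, the closed-form estimator (16) below satisfies
$$\epsilon(\hat x,x)\le\epsilon(Gy,x)-K^{-1}\,\Xi(t,\tau_P)^2\,(n+\|LHx\|^2)\quad\text{for all }x.$$
If $\mathcal C(S)>0$ and $P$ is not Gaussian, then $\Xi(t,\tau_P)>0$ for some $t$.

The last theorem, proved in Appendix B, answers the third question for direct observations.

**Theorem 3:** Let $H=I$, and let $P\in\mathcal N$ be symmetric and infinitely divisible. Let $S_n$ be $n\times n$ matrices satisfying (2), with $\mathcal C(S_n)\to0$ along a sequence $n\to\infty$. Then any estimators $\hat x_n$, which may depend on $P$, satisfy along that sequence
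$$\limsup\ \frac1n\inf_x\{\epsilon(S_ny,x)-\epsilon(\hat x_n,x)\}\le0 .$$

A suitably scaled Laplace distribution meets these assumptions. Thus, when $H=I$, a sequence of admissible linear estimators admits a uniform gain of order $n$ for every non-Gaussian $P\in\mathcal N$ if and only if $\liminf\mathcal C(S_n)>0$.

## III. ESTIMATING THE MSE IMPROVEMENT

Our estimators have the form $\hat x=Gy-H^Th(y)$, with $h(y)\in\mathbb R^n$. Because $H(Gy-x)=w-r$ and $\|H\|=1$,
$$\epsilon(Gy,x)-\epsilon(\hat x,x)\ \ge\ E\{2(w-r)\cdot h-\|h\|^2\}. \tag{7}$$
The only unobservable term on the right is $w\cdot h$.

Let $\mathcal T$ be the set of 30-Lipschitz functions $\tau:[-1,1]\to\mathbb C$ with $\tau(0)\in[0,1]$. It is convex, and compact in the supremum norm. With each $\tau$ we associate
$$\mu(s)=i\int_0^s\tau(s')\,ds'.$$

For $P\in\mathcal N$, we have $|\varphi|\ge1/2$ on $[-1,1]$, and the first three derivatives of $\varphi$ are bounded by 1. Hence $|(\log\varphi)'''|\le2+12+16=30$. Since $\tau_P(0)=\sigma^2$, it follows that $\tau_P\in\mathcal T$. For $\tau=\tau_P$,
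$$E\,w_1e^{isw_1}=\mu(s)\varphi(s),\qquad E\,w_1^2e^{isw_1}=(\tau(s)+\mu(s)^2)\varphi(s). \tag{8}$$

For an affine function $\alpha(y)$ and a vector $\nu\in[-1,1]^n$, define
$$D_j^\tau\big(\alpha e^{i\nu\cdot y}\big)=\big(\mu(\nu_j)\alpha+\tau(\nu_j)\,\partial_j\alpha\big)e^{i\nu\cdot y},$$
and extend $D_j^\tau$ linearly to finite sums $F$ of such terms. If $E_j$ denotes expectation over $w_j$ alone, then (8) gives
$$E_j\{w_jF\}=E_j\{D_j^{\tau_P}F\}. \tag{9}$$

For a vector field $h$ with components of this kind, put
$$T_\tau(h)=\sum_jD_j^\tau h_j-r\cdot h,\qquad Z(h)=\sum_j\big(w_jh_j-D_j^{\tau_P}h_j\big).$$
The statistic $T_\tau(h)$ is computable from $y$ and is affine in $\tau$. By (9),
$$(w-r)\cdot h=T_{\tau_P}(h)+Z(h),\qquad EZ(h)=0. \tag{10}$$
For example,
$$T_\tau(r)=\tau(0)\operatorname{Tr}(L)-\|r\|^2. \tag{11}$$

Call a field *elementary* if it has the form
$$h=B\big((Cr+q)\circ u\big),\qquad u_k=e^{it_kr_k}. \tag{12}$$
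Here $t_k\in[-1,1]$, and the complex matrices $B,C$ and the complex vector $q$ are deterministic, with $\|B\|,\|C\|,\max_k|q_k|\le2000$. Write $N_0=n+\|r\|^2$.

**Lemma 1:** Let $h$ be a sum of at most three elementary fields. For all $\tau,\tilde\tau\in\mathcal T$, $P\in\mathcal N$ and $x\in\mathbb R^m$:

1) $\|h\|^2\le KN_0$ and $|T_\tau(h)|\le KN_0$;
2) $|T_\tau(h)-T_{\tilde\tau}(h)|\le KN_0\|\tau-\tilde\tau\|_\infty$;
3) $E\{|Z(h)|^2/N_0\}\le K$.

*Proof:* See Appendix A. ∎

## IV. DOMINATING ESTIMATORS FOR A KNOWN NOISE DISTRIBUTION

### A. A Correction With Positive Gain

Fix $|t|\le1$ and $\tau\in\mathcal T$. Define
$$u_k=e^{itr_k},\qquad \tau_{jk}=\tau(tL_{jk}),\qquad \mu_{jk}=\mu(tL_{jk}),$$
$$A_{jk}=L_{jk}\,\overline{(\tau_{jk}-\tau_{kk})},\qquad p_k=\sum_j|A_{jk}|^2,$$
so that $\sum_kp_k=n\,\Xi(t,\tau)$. Our basic correction is
$$f_{t,\tau}=\sum_{j,k}A_{jk}\big[(r_k-\mu_{kk})e_j-(r_j-\mu_{jk})e_k\big]u_k-\tfrac12\,p\circ r. \tag{13}$$
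The antisymmetric bracket plays the role of the comparison of mixed derivatives in characterization theorems of Darmois–Skitovich type [5].

**Lemma 2:** The field $f_{t,\tau}$ is a sum of three elementary fields, and for every $y$,
$$\operatorname{Re}T_\tau(f_{t,\tau})\ \ge\ \tfrac n2\,\Xi(t,\tau). \tag{14}$$

*Proof:* Write $\tau_{jk}-\tau_{kk}=(\tau_{jk}-\tau(0))-(\tau_{kk}-\tau(0))$. The first part contributes to $A$ a matrix with entries of modulus at most $30L_{jk}^2$. Its absolute row and column sums, and hence its norm, are at most 30. The second part contributes $L$ times a diagonal matrix of norm at most 30. Thus $\|A\|\le60$ and $p_k\le3600$.

Put $d_k=\mu_{kk}$ and $\beta_k=\sum_jA_{jk}\mu_{jk}$. Since $|\mu_{jk}|\le31|L_{jk}|$, we have $|d_k|\le31$ and $|\beta_k|\le1860$. The first claim now follows from
$$f_{t,\tau}=A\big((r-d)\circ u\big)-(A^Tr-\beta)\circ u-\tfrac12\,p\circ r. \tag{15}$$

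Next, apply $T_\tau$ to the field $[(r_k-\mu_{kk})e_j-(r_j-\mu_{jk})e_k]u_k$. The result is $u_k$ times
$$(\mu_{jk}-r_j)(r_k-\mu_{kk})+\tau_{jk}L_{kj}-(\mu_{kk}-r_k)(r_j-\mu_{jk})-\tau_{kk}L_{jk}.$$
The two products cancel, leaving $L_{jk}(\tau_{jk}-\tau_{kk})$. Therefore
$$\operatorname{Re}T_\tau(f_{t,\tau})=\sum_kp_k\Big(\cos(tr_k)+\tfrac12r_k^2-\tfrac12\tau(0)\ell_k\Big).$$
Each parenthesis is at least $1/2$, because $\cos s\ge1-s^2/2$. ∎

The right side of (14) can be small for all $t$ only if $\tau$ is nearly constant near the origin.

**Lemma 3:** For all $\eta,\kappa>0$ there is $\zeta>0$ with the following property. If $\mathcal C(S)=2a\ge\eta$, $\tau\in\mathcal T$ and $\sup_{|t|\le1}\Xi(t,\tau)\le\zeta$, then $|\tau(s)-\tau(0)|\le\kappa$ for $|s|\le a$.

*Proof:* Give the pair $(j,k)$ the weight $L_{jk}^2/n$. The total weight is at most 1, and $(\ell_k-|L_{jk}|)^2\le1$. By (3), the pairs with $(\ell_k-|L_{jk}|)^2\ge a$ have total weight at least $a$. One of them must therefore satisfy
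$$\int_{-1}^1|\tau(tL_{jk})-\tau(t\ell_k)|^2\,dt\le2\zeta/a.$$
The function inside the modulus is 60-Lipschitz. Its supremum $\zeta'$ thus tends to zero with $\zeta$, uniformly for fixed $\eta$.

Of the numbers $L_{jk}$ and $\ell_k$, let $b$ be the one of larger modulus and $\lambda b$ the other. Then $|b|\ge\sqrt a\ge a$ and $|\lambda|\le1-\sqrt a$. Moreover, $|\tau(s)-\tau(\lambda s)|\le\zeta'$ for $|s|\le|b|$. Iterating $J$ times gives
$$|\tau(s)-\tau(0)|\le J\zeta'+30\big(1-\sqrt{\eta/2}\big)^J.$$
Choose first $J$ and then $\zeta$. ∎

### B. Proof of Theorem 2

Let $\Xi=\Xi(t,\tau_P)$ and $h=\operatorname{Re}f_{t,\tau_P}-(\Xi/4)r$. By (15) and $\Xi\le3600$, we have $\|h\|^2\le K_1N_0$ with $K_1=3\cdot10^7$. Equations (10), (11) and (14) give
$$E\{(w-r)\cdot h\}\ge\frac{n\Xi}2+\frac\Xi4\big(E\|r\|^2-n\big)=\frac\Xi4\,EN_0 .$$
By (7), the estimator
$$\hat x=Gy-\frac{\Xi}{4K_1}\,H^Th(y) \tag{16}$$
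reduces the MSE by at least $\Xi^2EN_0/(16K_1)$. This proves the bound, since $EN_0\ge n+\|LHx\|^2$.

If $\mathcal C(S)>0$ and $\Xi(t,\tau_P)=0$ for all $t$, then Lemma 3 shows that $\tau_P=\sigma^2$ near the origin. Thus $\varphi(s)=e^{-\sigma^2s^2/2}$ near the origin, and $P$ is Gaussian. ∎

## V. DOMINATING ESTIMATORS FOR AN UNKNOWN NOISE DISTRIBUTION

We now prove Theorem 1. If $\mathcal C(S)=0$, we take $\hat x=Gy$. Otherwise, set
$$a=\mathcal C(S)/2,\qquad \mathcal J=\{k:\ell_k\ge a\}.$$
From $2an\le\operatorname{Tr}(L)\le an+|\mathcal J|$ we obtain $|\mathcal J|\ge an$.

### A. The Estimator

The fields (13) give no gain when the candidate $\tau$ is constant, which is the Gaussian case. We add a second family to handle these candidates. For $k\in\mathcal J$, $|t|\le1$ and $v\in[0,1]$, let
$$z_k=\frac{ar_k}{\ell_k},\qquad \chi_k(t,v)=\exp\Big\{itz_k-\Big(1-\frac{va^2}{\ell_k}\Big)\frac{t^2}2\Big\},$$
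$$g_{t,v}=\sum_{k\in\mathcal J}\frac a{\ell_k}\chi_k(t,v)\,e_k,\qquad M(t,v)=\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\chi_k(t,v).$$
The function $M$ is a smoothed empirical characteristic function of the scaled residuals. The field $g_{t,v}$ is elementary, and
$$T_\tau(g_{t,v})=\sum_{k\in\mathcal J}\Big(\frac a{\ell_k}\mu(ta)-z_k\Big)\chi_k(t,v). \tag{17}$$

Fix, once and for all, a dense sequence $(t_i,\tau_i)_{i\ge1}$ in $[-1,1]\times\mathcal T$. Define
$$h^{(0)}=r,\qquad h^{(2i-1)}=f_{t_i,\tau_i},\qquad h^{(2i)}=g_{t_i,\tau_i(0)},$$
$$F_i=2^{-i}h^{(i)},\qquad N=n+\sum_{i\ge0}\|F_i\|^2 .$$
By Lemma 1, $N_0\le N\le KN_0$. The same lemma shows that the sequences $\mathbf T_\tau=(T_\tau(F_i))_{i\ge0}$, $\tau\in\mathcal T$, form a compact convex set in the Hilbert space of square-summable sequences.

Let $\hat{\mathbf T}$ be the unique element of least norm in this set. By compactness and uniqueness, it depends continuously on $y$. Our estimator is
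$$\hat x=Gy-H^T\hat h,\qquad \hat h=\frac1N\operatorname{Re}\sum_{i\ge0}\overline{\hat T_i}\,F_i . \tag{18}$$
Equivalently, the coefficient sequence $\hat{\mathbf T}/N$ solves
$$\max_\theta\ \min_{\tau\in\mathcal T}\ \big\{2\operatorname{Re}\langle\mathbf T_\tau,\theta\rangle-N\|\theta\|^2\big\}.$$

**Proposition 1:** Let $Y=E\{\|\hat{\mathbf T}\|^2/N\}$. For all $P\in\mathcal N$ and all $x$,
$$\epsilon(Gy,x)-\epsilon(\hat x,x)\ge Y/2-K. \tag{19}$$

*Proof:* Since $\tau_P\in\mathcal T$, the minimum-norm property gives $\operatorname{Re}\langle\mathbf T_{\tau_P},\hat{\mathbf T}\rangle\ge\|\hat{\mathbf T}\|^2$. By the Cauchy–Schwarz inequality, $\|\hat h\|^2\le\|\hat{\mathbf T}\|^2/N$. With $\mathbf Z=(Z(F_i))_{i\ge0}$, equation (10) yields
$$2(w-r)\cdot\hat h-\|\hat h\|^2\ \ge\ \frac{\|\hat{\mathbf T}\|^2-2\|\hat{\mathbf T}\|\|\mathbf Z\|}N\ \ge\ \frac{\|\hat{\mathbf T}\|^2}{2N}-\frac{2\|\mathbf Z\|^2}N .$$
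By Lemma 1, $E\{\|\mathbf Z\|^2/N\}\le K\sum_i4^{-i}$. The claim follows from (7). ∎

This proves part 1) of Theorem 1. It remains to bound $Y$ from below.

### B. A Small Value Forces Gaussian Residuals

The next lemma is deterministic.

**Lemma 4:** For all $\eta,\kappa>0$ there is $\zeta>0$ with the following property. If $\mathcal C(S)\ge\eta$ and $\|\hat{\mathbf T}\|\le\zeta N$, then some $v\in[0,1]$ satisfies
$$\big|\|r\|^2-v\operatorname{Tr}(L)\big|\le\kappa n,\qquad \sup_{|t|\le1}\big|M(t,v)-e^{-t^2/2}\big|\le\kappa. \tag{20}$$

*Proof:* Here $o(1)$ denotes a quantity that tends to zero with $\zeta$, uniformly in $n$, $S$ and $y$ for fixed $\eta$.

Choose $\tau$ with $\mathbf T_\tau=\hat{\mathbf T}$, and put $v=\tau(0)$. Then
$$|T_\tau(h^{(i)})|\le2^i\zeta N\quad\text{for all }i. \tag{21}$$
For $i=0$, (11) gives $|\|r\|^2-v\operatorname{Tr}(L)|\le K\zeta(n+\|r\|^2)$. For small $\zeta$, this implies $\|r\|^2\le2n$, $N\le Kn$, and the first inequality in (20).

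Given $\rho>0$, choose $J=J(\rho)$ so that the first $J$ points of the dense sequence form a $\rho$-net. For each $t$ there is then an index $i\le J$ with $|t-t_i|+\|\tau-\tau_i\|_\infty\le\rho$. Lemma 2, part 2) of Lemma 1, and (21) give
$$\tfrac n2\,\Xi(t_i,\tau_i)\le|T_{\tau_i}(f_{t_i,\tau_i})|\le Kn\,(4^J\zeta+\rho).$$
The function $\Xi$ is $K$-Lipschitz in $(t,\tau)$. Since $\rho$ is arbitrary, $\sup_t\Xi(t,\tau)=o(1)$. By Lemma 3,
$$\sup_{|t|\le1}|\mu(ta)-ivta|=o(1). \tag{22}$$

For fixed $\tau$, the right side of (17) is Lipschitz in $(t,v)$ with constant $K\sum_{k\in\mathcal J}(1+z_k^2)\le Kn$. The same net and (21) therefore show that
$$\sup_{|t|\le1}|T_\tau(g_{t,v})|=n\cdot o(1). \tag{23}$$

Differentiating $M$ and comparing with (17), we find
$$|\mathcal J|\,(\partial_tM+tM)=-iT_\tau(g_{t,v})+i\big(\mu(ta)-ivta\big)\sum_{k\in\mathcal J}\frac a{\ell_k}\chi_k .$$
Since $|\mathcal J|\ge\eta n/2$, (22) and (23) imply that $\partial_tM+tM=o(1)$ uniformly on $[-1,1]$. As $M(0,v)=1$, integrating $\partial_t(e^{t^2/2}M)$ proves the second inequality in (20). ∎

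### C. Completion of the Proof

We use Cramér's theorem [19]: if the sum of two independent real random variables is Gaussian, then each of them is Gaussian or constant.

**Proposition 2:** For all $\eta,\delta>0$ there are $c_1>0$ and $n_0$ such that $Y\ge c_1n$ for all $x$, whenever $n\ge n_0$, $\mathcal C(S)\ge\eta$, $P\in\mathcal N$ and $\operatorname{dist}(P)\ge\delta$.

*Proof:* By (11), $\|\hat{\mathbf T}\|\ge\|r\|^2-n$. Thus $\|\hat{\mathbf T}\|^2/N\ge\|r\|^2/K$ whenever $\|r\|^2\ge2n$. Consequently,
$$\|LHx\|^2\le E\|r\|^2\le2n+KY. \tag{24}$$

Suppose that the proposition fails. Then there is a sequence of instances satisfying its hypotheses, with noise distributions $P_n$, such that $n\to\infty$ and $Y/n\to0$. Since $N\ge n$,
$$E\big(\|\hat{\mathbf T}\|/N\big)^2\le Y/n\to0 .$$
By Lemma 4, for each $\kappa>0$, the inequalities (20) hold for some $v$ with probability tending to one.

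We next replace this data-dependent $v$ by a constant. Independence and $Ew_1^4\le1$ give $\operatorname{Var}\|Lw\|^2\le2\operatorname{Tr}(L^4)\le2n$. Hence, by (24),
$$\operatorname{Var}\|r\|^2\le4n+8\|LHx\|^2=O(n).$$
Put $v_n=\min\{1,E\|r\|^2/\operatorname{Tr}(L)\}$. Because $\operatorname{Tr}(L)\ge\eta n$, any $v$ satisfying (20) is within $2\kappa/\eta$ of $v_n$, with probability tending to one. Now $|\partial_vM|\le1$, $|M|\le1$, and $\kappa$ is arbitrary. We conclude that
$$\sup_{|t|\le1}\big|E\,M(t,v_n)-e^{-t^2/2}\big|\to0. \tag{25}$$

Write $a_n\in[\eta/2,1/2]$ for the value of $a$. Each $z_k$ is the sum of $a_nw_k$ and a variable independent of $w_k$. The remaining factor in $\chi_k(t,v_n)$ is a Gaussian characteristic function. Averaging over $k$, we see that $E\,M(t,v_n)$ is the characteristic function of
$$a_nW_n+V_n,$$
where $W_n\sim P_n$ and $V_n$ is independent of $W_n$.

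By (25), these sums are tight. Every limit has characteristic function $e^{-t^2/2}$ near the origin, and is therefore standard Gaussian. The $W_n$ are tight because $P_n\in\mathcal N$, so the $V_n$ are tight as well.

Along a subsequence we obtain independent limits $W$ and $V$, and a number $a_\infty>0$, such that $a_\infty W+V$ is Gaussian. By Cramér's theorem, $W$ is Gaussian or constant. This contradicts $\operatorname{dist}(P_n)\ge\delta$. ∎

Proposition 2 and (24) give, for every $n$,
$$n+\|LHx\|^2\le3n+KY\le3n_0+(3/c_1+K)Y .$$
With $c_2=\min\{(3/c_1+K)^{-1},(3n_0)^{-1}\}$, it follows that $Y\ge c_2(n+\|LHx\|^2)-1$. Substituting into (19) proves (4) with $c=c_2/2$, and completes the proof of Theorem 1. ∎

## VI. EXAMPLES

### A. Least Squares

Let $S=H(H^TH)^{-1}H^T$, and suppose that the leverages satisfy $S_{kk}\le\varrho<1/2$. Then $\ell_k\ge1-\varrho$, and $|L_{jk}|\le\varrho$ for $j\ne k$. Since $\sum_{j\ne k}L_{jk}^2=S_{kk}(1-S_{kk})$,
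$$\mathcal C(S)\ge(1-2\varrho)^2(1-\varrho)\,\frac mn .$$
Suppose that $m/n$ and $\operatorname{dist}(P)$ are bounded below. For large $n$, the prediction error of least squares can then be reduced by a fixed factor at every $x$, without knowledge of $P$. No randomness of the design is required.

The threshold $1/2$ is sharp. If each parameter is observed exactly twice, then all leverages equal $1/2$ and $\mathcal C(S)=0$. The priors of Appendix B, with $\lambda=1$, show that no uniform gain is then possible in Laplace noise.

### B. Tikhonov and Shrunken Estimators

Let $G=(H^TH+R)^{-1}H^T$, where $R\succeq\gamma I$ and $\gamma>0$. Then $L\succeq\gamma'I$ with $\gamma'=\gamma/(1+\gamma)$. Hence $\ell_j+\ell_k-2|L_{jk}|\ge2\gamma'$ for $j\ne k$, and
$$\mathcal C(S)\ge\frac{\gamma'^2}{2n}\sum_{j\ne k}S_{jk}^2 .$$
For fixed $\gamma$, part 2) of Theorem 1 applies whenever the off-diagonal energy of $S$ is proportional to $n$. In contrast, when $H=I$ the shrunken estimator $\alpha y$, $0\le\alpha\le1$, has zero coupling and falls under Theorem 3.

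### C. Wiener Filters

Let $H=I$, and let $S_n$ be the Toeplitz matrix of an even frequency response $s(\omega)\in[0,1]$ that is not almost everywhere constant. This includes every nonconstant noncausal Wiener filter for a signal in white noise.

Let $l_j$ be the Fourier coefficients of $1-s$. Then $l_j\ne0$ for some $j\ge1$, and $|l_j|<l_0$ because $|\cos j\omega|<1$ almost everywhere. Therefore
$$\mathcal C(S_n)\ge(1-j/n)\,l_j^2\,(l_0-|l_j|)^2 .$$
For every non-Gaussian $P\in\mathcal N$ and all sufficiently long records, the estimator (18) thus improves on the filter by a fixed factor for every deterministic signal.

## VII. CONCLUSION

For i.i.d. non-Gaussian noise with bounded fourth moment, an admissible linear estimator whose coupling is bounded below can be improved by an amount proportional to the sample size. The improvement holds at every parameter value and requires neither the noise distribution nor its variance. If the noise is in fact Gaussian, the total cost is bounded by a constant. For direct observations, the coupling condition is exactly the one needed.

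Our results establish the order of the gain, not its practical size. The constant $c$ comes from a compactness argument, and (18) uses an infinite family of corrections. Finding the best constant and a short, efficient family remains open.

## APPENDIX A
## PROOF OF LEMMA 1

It suffices to treat one elementary field (12). Put $\alpha=Cr+q$ and $\xi=\alpha\circ u$, so that $h=B\xi$. Define
$$V_{jk}=t_kL_{jk},\quad Q_{jk}=\partial_j\alpha_k=(CL)_{kj},\quad J_{jk}=|V_{jk}|+|Q_{jk}|,\quad W_{jk}=|B_{jk}|J_{jk}.$$
All rows and columns of $B$ and $J$ have Euclidean norm at most $K$. By the Cauchy–Schwarz inequality, the row and column sums of $W$ are at most $K$, and hence $\|W\|\le K$. Moreover,
$$D_j^\tau h_j=\sum_kB_{jk}\big[\mu(V_{jk})\xi_k+\tau(V_{jk})Q_{jk}u_k\big]. \tag{26}$$

Since $|\mu(s)|\le|s|\|\tau\|_\infty$, every continuous $\tau$ satisfies
$$\sum_j|D_j^\tau h_j|\le\|\tau\|_\infty\sum_{j,k}W_{jk}(1+|\alpha_k|)\le K\|\tau\|_\infty\sqrt{nN_0}. \tag{27}$$
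Clearly $\|h\|^2\le KN_0$. Together with (27) and the linearity of $D_j^\tau$ in $\tau$, this proves parts 1) and 2).

For part 3), we use an analogue for independent variables of the second-order Stein inequality [16], [20]. Let $\|\cdot\|_2$ be the $L^2$ norm of a random variable, and put
$$Z_j=w_jh_j-D_j^{\tau_P}h_j,\qquad \Delta_lF=F-F|_{w_l=0}.$$
The operators $\Pi_j=I-E_j$ are commuting orthogonal projections, and $\Pi_jZ_j=Z_j$ by (9). Thus $\langle Z_j,Z_l\rangle=\langle\Pi_lZ_j,\Pi_jZ_l\rangle$. Also $\|\Pi_lF\|_2\le\|\Delta_lF\|_2$. It follows that
$$E|Z(h)|^2\le\sum_j\|Z_j\|_2^2+\sum_{j\ne l}\|\Delta_lZ_j\|_2^2. \tag{28}$$

Because $\alpha_k$ is affine and $|e^{is}-1|\le|s|$, we have for $j\ne l$
$$|\Delta_lu_k|\le|w_l|J_{lk},\qquad |\Delta_l\xi_k|\le|w_l|J_{lk}\big(1+|\alpha_k^{l}|\big),$$
$$|\Delta_j\Delta_l\xi_k|\le|w_jw_l|\,J_{jk}J_{lk}\big(1+|\alpha_k^{jl}|\big).$$
Here superscripts indicate the noise coordinates that have been set to zero. These versions of $\alpha_k$ are independent of the indicated coordinates, and their $L^2$ norms are at most $\|\alpha_k\|_2$.

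Put $\gamma_k=1+\|\alpha_k\|_2$. For any $F$, splitting off $F|_{w_j=0}$ gives
$$\|w_jF\|_2\le\|F\|_2+\|\Delta_jF\|_2+\|w_j\Delta_jF\|_2 .$$
Apply this to $F=h_j$ and to $F=\Delta_lh_j$. Using (26), the difference bounds above, and $Ew_j^4\le1$, we obtain
$$\|Z_j\|_2\le\|h_j\|_2+K\sum_kW_{jk}\gamma_k,$$
$$\|\Delta_lZ_j\|_2\le\|\Delta_lh_j\|_2+K\sum_kW_{jk}J_{lk}\gamma_k\qquad(j\ne l).$$
Now $h=B\xi$, $\Delta_lh=B\Delta_l\xi$, and $\|B\|,\|W\|\le K$. Hence (28) yields
$$E|Z(h)|^2\le K\sum_k\gamma_k^2\Big(1+\sum_lJ_{lk}^2\Big)\le K\big(n+\|LHx\|^2\big). \tag{29}$$

On the event $\|w\|^2\le2n$, we have $n+\|LHx\|^2\le5N_0$. By (29), this event contributes at most $K$ to $E\{|Z(h)|^2/N_0\}$. On its complement, part 1) and (27) give
$$\frac{|Z(h)|^2}{N_0}\le K(n+\|w\|^2)\le\frac{3K}n\big(\|w\|^2-n\sigma^2\big)^2 .$$
The right side has expectation at most $3K$. This proves part 3). ∎

## APPENDIX B
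## PROOF OF THEOREM 3

For any prior on $x$ with finite variance, and any estimator $\hat x$,
$$\inf_x\{\epsilon(Sy,x)-\epsilon(\hat x,x)\}\le E\|E[x|y]-Sy\|^2=E\|E[w|y]-Ly\|^2. \tag{30}$$
We approximate $L$ by a block diagonal matrix, and then choose a prior that makes (30) small.

It suffices to argue along subsequences for which the empirical distribution of the $\ell_k$ converges. Fix $\kappa\in(0,1)$ that is not an atom of the limit.

*Block approximation.* Since $\mathcal C(S_n)\to0$, there are positive numbers $\beta=\beta_n\to0$ such that all but $o(n)$ indices $k$ satisfy
$$\sum_jL_{jk}^2(\ell_k-|L_{jk}|)^2\le\beta^4 .$$
Call these indices regular. Let $\mathcal K$ be the set of regular indices with $\ell_k\ge\kappa$, and take $n$ large.

In a column $k\in\mathcal K$, the entries with $|L_{jk}|<\ell_k/2$ have sum of squares at most $\beta^2$. Every other entry satisfies $\big||L_{jk}|-\ell_k\big|\le\beta$. We call the latter entries large; they are exactly those of modulus at least $\kappa/2$.

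Suppose that $L_{jk}$ is large, with $k\in\mathcal K$ and $j\notin\mathcal K$. Then either $j$ is not regular or $\kappa-2\beta\le\ell_j<\kappa$. There are only $o(n)$ such rows $j$, and each has norm at most 1.

If $j,k\in\mathcal K$ and $L_{jk}$ is large, with sign $s$, then
$$\|L(e_j-se_k)\|^2\le\ell_j+\ell_k-2|L_{jk}|\le2\beta .$$
Thus columns $j$ and $k$ agree up to sign and an error $o(1)$. It follows that large entries define an equivalence relation on $\mathcal K$, whose classes have size $d\le4/\kappa^2$.

On the class of an index $k$, the matrix $L$ equals $d\ell_k\,bb^T$ up to a uniform entrywise error $o(1)$, where $b$ has entries $\pm d^{-1/2}$. Since $L\preceq I$, we may replace $d\ell_k$ by $\lambda=\min\{1,d\ell_k\}\ge\kappa$.

Let $L'$ consist of these blocks $\lambda bb^T$, and be zero elsewhere. We have shown that
$$\sum_{k\in\mathcal K}\|(L-L')e_k\|^2=o(n),\qquad \sum_{k\notin\mathcal K}\|(L-L')e_k\|^2\le\kappa n+o(n). \tag{31}$$

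*The prior.* We take $x$ independent across the classes and the remaining coordinates. For $k\notin\mathcal K$, let $x_k$ be centered Gaussian with variance $U^2$. On a class, with all vectors restricted to that class, let
$$x=\xi b+V(I-bb^T)\mathbf g .$$
Here $\mathbf g$ is standard Gaussian, and $\xi$ is independent of $\mathbf g$. The characteristic function of $\xi$ is that of $b\cdot w$ raised to the power $(1-\lambda)/\lambda$. Such a variable exists by infinite divisibility. It has mean zero and variance at most $1/\kappa$.

Differentiating characteristic functions, as in [7], gives $E[b\cdot w\mid b\cdot y]=\lambda\,b\cdot y$. Since $P$ is symmetric, the variables $b_jw_j$ are i.i.d., so that $E[w\mid b\cdot w]=b\,(b\cdot w)$. Hence
$$e:=w-\lambda bb^Ty=w-E[w\mid b\cdot y].$$

Given $w$ and $\xi$, the distribution of $(I-bb^T)y$ is within total variation distance $\|w\|/(2V)$ of the distribution of $V(I-bb^T)\mathbf g$. The latter vector is independent of $(e,b\cdot y)$, and $E[e\mid b\cdot y]=0$. Testing $e$ against functions of $y$ of norm at most 1, we obtain
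$$E\|E[e|y]\|\le E\{\|e\|\|w\|\}/V\le d/V .$$
Also $E\|e\|^4\le16d^2$. Hölder's inequality now gives
$$E\|E[e|y]\|^2\le3d^{4/3}V^{-2/3}.$$
For $k\notin\mathcal K$, the same argument gives $E(E[w_k|y])^2\le3U^{-2/3}$. Summing over all coordinates,
$$\frac1nE\|E[w|y]-L'y\|^2\le3(4/\kappa^2)^{1/3}V^{-2/3}+3U^{-2/3}. \tag{32}$$

The vector $y$ has mean zero and block diagonal covariance. The blocks have norm at most $1+1/\kappa+V^2$ on the classes, and at most $1+U^2$ elsewhere. By (31),
$$\limsup\ \frac1nE\|(L-L')y\|^2\le(1+U^2)\kappa. \tag{33}$$

The upper limit of the right side of (30), divided by $n$, is at most twice the sum of the bounds in (32) and (33). Letting $V\to\infty$, then $\kappa\to0$, and then $U\to\infty$ completes the proof. ∎

## REFERENCES

[1] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," *IEEE Trans. Signal Process.*, vol. 54, 2006.

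[2] A. Cohen, "All admissible linear estimates of the mean vector," *Ann. Math. Statist.*, vol. 37, 1966.

[3] C. R. Rao, "Estimation of parameters in a linear model," *Ann. Statist.*, vol. 4, 1976.

[4] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.

[5] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. New York: Wiley, 1973.

[6] A. M. Kagan and O. V. Shalaevskii, "Admissibility of the estimate of least squares. Unusual property of the normal law," *Mat. Zametki*, vol. 6, pp. 81–89, 1969.

[7] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, 1982.

[9] E. H. Young, R. D. Shah, and R. J. Samworth, "Outrigger local polynomial regression," arXiv:2603.11282, 2026.

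[10] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[11] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," *Probab. Theory Related Fields*, vol. 166, 2016.

[12] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] G. M. Gemelos, S. Sigurjónsson, and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] J. Batson and L. Royer, "Noise2Self: Blind denoising by self-supervision," in *Proc. ICML*, 2019.

[15] J. Tachella, M. Davies, and L. Jacques, "UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate," in *Proc. ICLR*, 2025.

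[16] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[17] R. Averkamp and C. Houdré, "Stein estimation for infinitely divisible laws," *ESAIM Probab. Stat.*, vol. 10, 2006.

[18] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, vol. 23, 2011.

[19] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

[20] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.
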